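# Reinforcement Learning with Exogenous Information Is Computationally Equivalent to Learning Sparse Parities with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Exogenous Markov Decision Process (ExoMDP), an unknown set of $k$ out of $d$ state factors responds to actions and determines rewards, while the other factors evolve on their own. Efroni, Foster, Misra, Krishnamurthy and Langford (2022) learn this model with a number of episodes logarithmic in $d$, but in time $d^k$. They ask whether time $d^{O(1)}$ is possible. We show that it is possible if and only if $k$-sparse parities with noise can be learned in such time under the uniform distribution. More precisely, any algorithm for noisy parities yields an ExoMDP learner whose runtime is larger by a factor $d^3$ and whose sample complexity has the same dependence on $d$. The learner needs no reachability assumption, and the exogenous factors may follow any sequence fixed in advance. As a corollary, ExoMDPs can be learned in time $d^{0.8k+O(1)}$ with a number of episodes logarithmic in $d$.

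## 1 Introduction

An agent with rich sensors sees far more than it can influence. Deciding what to ignore costs both data and computation. In supervised learning, the computational cost is organized around one problem, *learning sparse parities with noise* (LSPN): given uniform strings in $\{\pm1\}^d$, labeled by a noisy product of at most $k$ unknown coordinates, find those coordinates. Learning any function of $k$ relevant variables from uniform inputs reduces to it (Feldman et al., 2009).

Reinforcement learning (RL) appears much harder. The relevant variables are not uniform, and their distribution depends on the agent's exploration. The irrelevant variables can be correlated with each other and over time. In other rich-observation models, exploration is harder than prediction under cryptographic assumptions (Golowich et al., 2024).

Efroni et al. (2022a) introduced the ExoMDP as a testbed for RL with irrelevant variables. They showed that, under a reachability condition, its sample complexity grows only logarithmically with $d$. Their algorithm enumerates all factor sets of size at most $k$, and they left open whether the exponent of $d$ can be made independent of $k$. This paper addresses the question behind theirs:

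> *How much computation does it take to ignore exogenous information?*

**Our contributions.** We show that it takes as much as LSPN and essentially no more. For each $k$, the optimal exponents of $d$ in the two problems satisfy

$$\alpha_{\rm par}(k-1)-1\;\le\;\alpha_{\rm exo}(k)\;\le\;\alpha_{\rm par}(k)+3 .$$

The lower bound is a simple embedding. It answers the open question negatively under the standard conjecture that LSPN requires time $d^{\Omega(k)}$.

The upper bound is our main result. It is a black-box reduction from an interactive problem with worst-case dynamics and worst-case distractors to a passive problem with uniformly random inputs. It preserves the dependence of the sample size on $d$, so tradeoffs between time and data transfer too. To our knowledge, it gives the first ExoMDP algorithm with an exponent below that of enumeration.

## 2 Overview of Results

### 2.1 The ExoMDP and LSPN Settings

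**ExoMDPs.** States are vectors $s\in[S]^d$, actions lie in $[A]$, and episodes have $H$ steps, where $S,A\ge2$. We write $s[I]=(s_i)_{i\in I}$. An unknown set $I_\star\subseteq[d]$ with $|I_\star|\le k$ indexes the *endogenous* factors. In each episode, $s_h[I_\star]$ and the rewards $r_h\in[0,1]$ follow an unknown MDP on $[S]^{I_\star}$, whose dynamics may depend on $h$. Let $V^\star$ be its optimal value.

The remaining factors are *exogenous*. At step $h$ of episode $\ell$ they equal $e_{\ell,h}$, where the array $e$ is arbitrary and fixed in advance.

In the model of Efroni et al. (2022a), which we call a *Markov ExoMDP*, the dynamics are stationary and the exogenous factors follow an independent Markov chain in each episode. Conditioning on these chains gives an instance of our model. Their guarantee depends on a reachability parameter $\eta$: every endogenous state that can be reached at a given step can be reached with probability at least $\eta$.

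A policy is *endogenous* if it reads only factors in $I_\star$. Its value $V(\pi)$ does not depend on $e$. No policy of any kind has value above $V^\star$. Given $(d,k,S,A,H,\epsilon,\delta)$ with $\epsilon,\delta\in(0,1)$, a learner must return a policy of value at least $V^\star-\epsilon$ with probability at least $1-\delta$.

**Noisy parities.** A *parity example* with support $J\subseteq[d]$ and bias $b$ is a pair $(x,y)$. Here $x$ is uniform on $\{\pm1\}^d$, and $y=\zeta\prod_{i\in J}x_i$ for an independent sign $\zeta$ of mean $b$.

**Definition 1 (Parity solver).** A parity solver receives $(d,k,\beta)$ and $n(d,k,\beta)$ independent parity examples. For every $J$ with $1\le|J|\le k$ and every $b\in[\beta,1]$, it returns $J$ with probability at least $2/3$. It halts within time $T(d,k,\beta)$ on every input.

### 2.2 Challenges of Reducing RL to Noisy Parities

- **(C1) Arbitrary distractors.** A solver is guaranteed to work only on uniform inputs. It may fail as soon as the exogenous factors show any structure.
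- **(C2) Dependent endogenous factors.** A solver may read $d^{\Omega(k)}$ examples, so even tiny dependencies among the relevant inputs can matter. Feldman et al. (2009) remove unwanted Fourier coefficients using a random mask shared by all coordinates. Here, such a mask can make the exogenous factors dependent on the endogenous ones.
- **(C3) Exploration.** An endogenous factor may be indistinguishable from a distractor until the agent reaches a particular state.

### 2.3 Main Result

**Theorem 2 (informal).** *Any parity solver yields an ExoMDP learner that returns an endogenous $\epsilon$-optimal policy. The solver is run in dimension $O(kd)$ with bias at least $1/\mathrm{poly}((kS)^k,A,H,1/\epsilon)$. Up to factors independent of $d$, the learner uses $n$ episodes and time $d^3T$.*

### 2.4 Our Approach: Preparing the Solver's Input

For (C1), we let the solver judge its own input. Each data column competes with a fresh uniform column. We keep the one with which the solver does better on parities that we plant ourselves. The solver's failure probability then stays small, and a uniform column wins its contest with probability exactly $1/2$.

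For (C2), we replace each coordinate by a signed average of its own values over several episodes. The weights cancel every joint moment except one. Some of the endogenous factors then form an exact noisy parity, independent of the distractors. The same cancellation certifies that a proposed set of factors is endogenous.

For (C3), we explore optimistically using only certified factors. If the remaining endogenous factors interact with them in the explored region, we certify a new factor. Otherwise, planning on the certified factors is valid there.

### 2.5 Organization

Section 3 shows how to find endogenous factors with a parity solver. Section 4 gives the RL algorithm and the equivalence. Sections 5 and 6 discuss related work and open problems. The remaining proofs are in the appendix.

### 2.6 Preliminaries

Arithmetic operations and uniform random draws have unit cost. Runtimes include reading the data, so $T\ge nd$.

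The joint cumulants $\kappa$ of bounded random variables $(B_i)$ are defined by

$$\mathbb E\prod_{i\in I}B_i=\sum_{\mathcal P}\ \prod_{G\in\mathcal P}\kappa(B_G),\tag{1}$$

where $\mathcal P$ ranges over the partitions of $I$. For $0\notin L$, grouping the partitions of $\{0\}\cup L$ by the block containing $0$ gives

$$\mathrm{Cov}\Big(B_0,\prod_{i\in L}B_i\Big)=\sum_{\varnothing\ne J\subseteq L}\kappa(B_{\{0\}\cup J})\ \mathbb E\prod_{i\in L\setminus J}B_i .\tag{2}$$

## 3 Finding Endogenous Factors with a Parity Solver: Certify

We handle (C1) and (C2) in two warm-ups and then combine them. Throughout, $m=(2k+1)d$ and $\beta\le1/2$, and we abbreviate $n=n(m,k,\beta)$ and $T=T(m,k,\beta)$.

### 3.1 Warm-Up I: Noisy Parities with Arbitrary Distractors

Fix $j\in[k]$. Given a matrix $C\in\{\pm1\}^{n\times m}$ and a $j$-subset $U\subseteq[m]$, consider the following experiment. Draw $b$ uniformly from $[\beta,2\beta]$. Label each row of $C$ by the product of its entries in $U$, times an independent sign of mean $b$. Then run the solver. Let $f(C,U)$ be the probability that it does not return $U$.

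Let $F_i(c_1,\dots,c_i)$ be the expectation of $f(C,U)$ when the first $i$ columns are $c_1,\dots,c_i$, the other columns are uniform, and $U$ is a uniform $j$-subset. By Definition 1, $F_0\le1/3$. One solver run gives an unbiased $\{0,1\}$-valued estimate of $F_i$, and it uses no new data.

> **Algorithm 1: TwoChoice$(Z,y,j)$**, for $Z\in\{\pm1\}^{n\times d}$ and $y\in\{\pm1\}^n$
>
> 1. Append $m-d$ independent uniform columns to $Z$. Put all the columns in a uniformly random order $v_1,\dots,v_m$.
> 2. For $i=1,\dots,m$:
>    - Draw a fresh uniform column $g_i$.
>    - Estimate each of $F_i(c_1,\dots,c_{i-1},v_i)$ and $F_i(c_1,\dots,c_{i-1},g_i)$ by the average of $(24m)^2$ independent runs.
>    - Let $c_i$ be the candidate with the smaller estimate. Break ties with a fair coin.
> 3. Run the solver on $C=(c_1,\dots,c_m)$ with labels $y$. If it returns positions at which Step 1 placed columns of $Z$, return the indices of those columns. Otherwise return $\varnothing$.

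**Proposition 1.** *Let $J\subseteq[d]$ have size $j$. Suppose the columns of $Z$ outside $J$ are arbitrary and fixed, and those in $J$ are independent and uniform. Suppose $y_\ell=\zeta_\ell\prod_{i\in J}Z_{\ell i}$, where $(b,\zeta)$ is independent of $Z$, $b$ is uniform on $[\beta,2\beta]$, and given $b$ the signs $\zeta_\ell$ are independent with mean $b$. Then TwoChoice returns $J$ with probability at least $2^{-j}/4$, in time $O(m^3T)$.*

**Proof.** The runtime is immediate. Condition on the positions of the $d-j$ fixed columns, and let $W$ be the set of the other $m-d+j$ positions. Let $U_\star\subseteq W$ be the positions of the columns in $J$. Set $\sigma_i=1$ if $v_i$ wins contest $i$, and $\sigma_i=0$ otherwise.

*Claim 1: $\mathbb E F_m(C)\le3/8$.* The true value of the winner of contest $i$ exceeds that of $g_i$ by at most the sum of the two absolute estimation errors. Each error has expectation at most $1/(48m)$. Given the earlier winners, the value of $g_i$ has expectation $F_{i-1}(c_1,\dots,c_{i-1})$. Hence

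$$\mathbb E F_i(c_1,\dots,c_i)\le\mathbb E F_{i-1}(c_1,\dots,c_{i-1})+\frac1{24m}.$$

Summing over $i$ gives $\mathbb EF_m(C)\le1/3+1/24$.

*Claim 2: the bits $(\sigma_i)_{i\in W}$ are jointly uniform and independent of $C$.* Fix $i\in W$. Exchange $v_i$ with $g_i$, exchange the random seeds of their two estimates, and flip the $i$th tie-breaking coin. This preserves the joint law of all the randomness in Step 2, because $v_i$ and $g_i$ are uniform and independent of the rest of it. It flips $\sigma_i$ and leaves $c_i$ unchanged. Later contests depend on contest $i$ only through $c_i$, so $C$ and the other bits are unchanged. The law of $(C,\sigma)$ is therefore invariant under flipping any bit in $W$.

*Claim 3: $U_\star$ is a uniform $j$-subset of $W$, independent of $(C,\sigma)$.* However the columns in $J$ and the appended columns are arranged within $W$, the vectors $(v_i)_{i\in W}$ are independent and uniform. Step 2 uses neither this arrangement nor the labels.

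Let $\mathcal E$ be the event that $\sigma_i=1$ for all $i\in U_\star$. By Claims 2 and 3, $\mathbb P(\mathcal E\mid C,U_\star)=2^{-j}$. On $\mathcal E$ we have $y_\ell=\zeta_\ell\prod_{i\in U_\star}C_{\ell i}$, and $(b,\zeta)$ is independent of $(C,\sigma,U_\star)$. The success probability is thus at least $2^{-j}(1-\mathbb Ef(C,U_\star))$. Since $f\ge0$, Claims 3 and 1 give

$$\mathbb Ef(C,U_\star)\le\frac{\binom mj}{\binom{m-d+j}{j}}\,\mathbb EF_m(C)\le\Big(1+\frac1{2k}\Big)^j\cdot\frac38\le\frac34 .\qquad\blacksquare$$

### 3.2 Warm-Up II: Turning a Cumulant into an Exact Parity

Fix $j\ge1$ and let $\mathcal T=\{0,\dots,j\}\times[j+1]$. For $c\in[j]$, let

$$\phi_c=(\underbrace{1,\dots,1}_{c},-c,0,\dots,0)\in\mathbb R^{j+1}$$

be the classical Helmert contrast. Define weights on $\mathcal T$ by

$$w_c(t_1,t_2)=\frac{t_1\,\phi_c(t_2)}{c\,j(j+1)}\quad(c\in[j]),\qquad w_0(t_1,t_2)=\frac{(-1)^{j-t_1}}{2^j}\binom j{t_1}\mathbf 1\{t_2=1\}.$$

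Each has $\ell_1$ norm one. We call $0,\dots,j$ *colors*, and we set $\rho_j=(2j(j+1))^{-j}$.

**Proposition 2.** *Let $\Gamma$ be a nonempty set of colors, and let $(B(t))_{t\in\mathcal T}$ be exchangeable random vectors in $\{0,1\}^\Gamma$. Put $\bar B_c=\sum_tw_c(t)B_c(t)$.*

1. *If $\Gamma\neq\{0,\dots,j\}$, then $\mathbb E\prod_{c\in\Gamma}\bar B_c=0$.*
2. *If $\Gamma=\{0,\dots,j\}$ and the vectors are i.i.d., then $\mathbb E\prod_{c\in\Gamma}\bar B_c=\rho_j\,\kappa(B_\Gamma)$.*

**Proof.** We first show that every nonempty set $G$ of colors satisfies

$$\sum_{t\in\mathcal T}\prod_{c\in G}w_c(t)=\rho_j\,\mathbf 1\{G=\{0,\dots,j\}\}.\tag{3}$$

Suppose $0\notin G$. For $c'>c$, the vector $\phi_{c'}$ equals one on the support of $\phi_c$. The entrywise product of $(\phi_c)_{c\in G}$ is therefore $\phi_{\min G}$, whose entries sum to zero.

Suppose $0\in G$. Only $t_2=1$ contributes, and the sum is a multiple of the $j$th finite difference $\sum_{t_1}(-1)^{j-t_1}\binom j{t_1}t_1^{|G|-1}$. This is zero if $|G|\le j$, and it is $j!$ if $|G|=j+1$. In the second case the denominators multiply to $2^jj!\,(j(j+1))^j$. This proves (3).

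Now take a map $\tau:\Gamma\to\mathcal T$. By exchangeability, $\mathbb E\prod_cB_c(\tau(c))$ depends only on the partition $\mathcal P$ of $\Gamma$ into the level sets of $\tau$. Call it $g(\mathcal P)$. By Möbius inversion, there is a unique $\tilde g$ such that $g(\mathcal P)=\sum_{\mathcal Q\text{ refines }\mathcal P}\tilde g(\mathcal Q)$ for all $\mathcal P$. A partition $\mathcal Q$ refines $\mathcal P$ exactly when $\tau$ is constant on each block of $\mathcal Q$. Expanding the product and exchanging sums thus gives

$$\mathbb E\prod_{c\in\Gamma}\bar B_c=\sum_{\mathcal Q}\tilde g(\mathcal Q)\prod_{G\in\mathcal Q}\Big(\sum_{t}\prod_{c\in G}w_c(t)\Big).$$

By (3), a term vanishes unless $\mathcal Q$ consists of the single block $\{0,\dots,j\}$. This proves the first claim. In the i.i.d. case, $g(\mathcal P)$ is the product of the moments of the blocks of $\mathcal P$. Then (1) gives $\tilde g(\mathcal Q)=\prod_{G\in\mathcal Q}\kappa(B_G)$, which proves the second claim. $\blacksquare$

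### 3.3 Certify: Overview and Main Result

Consider a stream of rows $(Y,X_1,\dots,X_d)\in\mathcal Y\times\mathcal X^d$, where the alphabets are finite and $|\mathcal X|\ge2$. For an unknown set $L\subseteq[d]$ with $|L|\le k$, the parts $(Y,X_L)$ are i.i.d. with law $p$. The other entries, called the *background*, are arbitrary and fixed in advance. Define

$$\mathrm{Dep}(p)=\|p-p_Y\otimes p_{X_L}\|_1 .$$

Given $\xi,\delta\in(0,1)$, set

$$\beta=\frac{\xi}{2|\mathcal Y|\,(4k(k+1)|\mathcal X|)^k},\qquad q=\frac{\beta}{16k|\mathcal Y|\,(2(k+1)|\mathcal X|)^k},$$

and let $R_0=\lceil q^{-1}\log(2/\delta)\rceil$ and $n'=\lceil2\beta^{-2}\log(4R_0/\delta)\rceil$.

> **Algorithm 2: Certify$(\xi,\delta)$**
>
> Repeat the following trial up to $R_0$ times, with fresh rows and randomness. If no trial returns a set, return $\varnothing$.
>
> 1. *Guess.* Independently and uniformly, draw $j\in[k]$, $y^\circ\in\mathcal Y$, and for each $i\in[d]$ a symbol $x_i^\circ\in\mathcal X$ and a color $\mathrm{col}(i)\in[j]\cup\{\bot\}$. Set $\mathrm{col}(0)=0$ and $w_\bot=0$.
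> 2. *Define examples.* To produce one example, take $(j+1)^2$ fresh rows and index them by $\mathcal T$ in uniformly random order. Let $B_0(t)=\mathbf 1\{Y(t)=y^\circ\}$ and $B_i(t)=\mathbf 1\{X_i(t)=x_i^\circ\}$. Using independent coins, draw signs $Z_0,\dots,Z_d$, where $Z_i$ has mean $\sum_tw_{\mathrm{col}(i)}(t)B_i(t)$.
> 3. *Propose.* Produce $n$ examples, treating $Z_0$ as the label. Draw $\lambda$ uniformly from $[-1,1]$, and multiply each label by an independent sign of mean $\lambda$. Let $\hat J$ be the output of TwoChoice on these data.
> 4. *Verify.* If $\mathrm{col}$ maps $\hat J$ bijectively onto $[j]$, produce $n'$ new examples as in Step 2. Return $\hat J$ if the average of $Z_0\prod_{i\in\hat J}Z_i$ over them has absolute value at least $\beta$.

The extra noise in Step 3 gives the unknown bias the distribution that Proposition 1 requires, with a probability we can bound.

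**Theorem 1 (Guarantee for Certify).** *With probability at least $1-\delta$, Certify returns a subset of $L$, and this subset is nonempty if $\mathrm{Dep}(p)>\xi$. Up to a factor $\mathrm{poly}\big((k|\mathcal X|)^k,|\mathcal Y|,1/\xi\big)\log^2(2/\delta)$, it reads $n$ rows and takes time $d^3T$.*

The proof is in Appendix A.

## 4 Main Result: Equivalence of ExoMDPs and Noisy Parities

We replace each reward $r_h$ by a Bernoulli draw with mean $r_h$, which preserves all values. We also add fixed dummy states $s_0,s_{H+1}\in[S]^d$, a fixed action $a_0$, and $r_0=0$. The initial distribution then becomes the transition at step $0$. Set

$$D=HAS^k,\quad R=(k+1)(D+1),\quad\theta=\frac{\epsilon}{8HDR},\quad\xi=\frac{\epsilon\theta}{32H^2},\quad\delta'=\frac{\delta}{3R(H+1)}.$$

Given a set $K$ of certified factors, an episode provides one row for each $h\in\{0,\dots,H\}$:

$$Y=(s_h[K],a_h,r_h,s_{h+1}[K]),\qquad X_i=\begin{cases}(s_h[i],s_{h+1}[i])&i\notin K,\\(1,1)&i\in K.\end{cases}\tag{4}$$

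We use alphabets of sizes $|\mathcal X|=S^2$ and $|\mathcal Y|=2AS^{2k}$.

> **Algorithm 3: ParityRL**
>
> Start with $K=\varnothing$ and a list $\Psi$ containing one constant policy. Perform $R$ rounds:
>
> 1. Let $\mu$ draw a policy uniformly from $\Psi$ at the start of each episode.
> 2. For $h=0,\dots,H$, run Certify$(\xi,\delta')$ on the rows (4) from fresh episodes of $\mu$. If a call returns a nonempty set, add it to $K$ and end the round. (Abort if $|K|>k$.)
> 3. From fresh episodes of $\mu$, compute the empirical law $\hat p_h$ of $Y$ for each $h$, with $\ell_1$ error $\xi$ and failure probability $\delta'$. Call $(h,u,a)$ *covered* if $\hat p_h(s_h[K]=u,\,a_h=a)\ge\theta$.
> 4. Form a tabular MDP on $[S]^K$. Covered triples follow the empirical conditional law $\hat P_h(r,u'\mid u,a)$. An uncovered triple ends the episode with reward $H-h+1$. Append an optimal policy of this MDP to $\Psi$.
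>
> Estimate the values of all policies in $\Psi$ to accuracy $\epsilon/4$, with total failure probability $\delta/3$. Return the best one.

**Theorem 2 (ExoMDPs reduce to LSPN).** *Let $\Lambda=((kS)^kAH/\epsilon)^{c}$ for a sufficiently large absolute constant $c$. With any parity solver, on any ExoMDP, ParityRL returns an endogenous $\epsilon$-optimal policy with probability at least $1-\delta$. For some $\beta\ge1/\Lambda$ that does not depend on $d$, it uses at most*

$$\Lambda\log^2(2/\delta)\cdot n\big((2k+1)d,k,\beta\big)\ \text{ episodes}\quad\text{and}\quad\Lambda\log^2(2/\delta)\cdot d^3\,T\big((2k+1)d,k,\beta\big)\ \text{ time}.$$

The converse holds already for Markov ExoMDPs, and it allows the learner to return any kind of policy.

**Theorem 3 (LSPN reduces to ExoMDPs).** *Consider Markov ExoMDPs with $d+1$ factors, at most $k+1$ of them endogenous, $S=A=H=2$, and $\eta=2^{-k}$. Suppose a learner for this class, with $\epsilon=\beta/8$ and $\delta=1/6$, uses $N$ episodes and time $T'$, and returns a policy that can be evaluated in time $T'$. Then there is a parity solver with $n(d,k,\beta)=N$ and $T(d,k,\beta)=O(T'd\log(2d))$.*

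Let $\alpha_{\rm par}(k)$ be the infimum of all $\alpha$ such that, for this $k$, some parity solver runs in time $d^\alpha\mathrm{poly}(1/\beta)$. Define $\alpha_{\rm exo}(k)$ likewise for ExoMDP learners with $\delta=1/6$ and time $d^\alpha\mathrm{poly}(S,A,H,1/\epsilon)$. Either version of the model may be used.

**Corollary 1 (Equivalence).** *For $k\ge2$, we have $\alpha_{\rm par}(k-1)-1\le\alpha_{\rm exo}(k)\le\alpha_{\rm par}(k)+3$. Moreover, the following are equivalent. Each asserts the existence of a function $\varphi$ and an absolute constant $c$.*

1. *LSPN can be solved in time $\varphi(k)(d/\beta)^c$.*
2. *ExoMDPs with arbitrary exogenous sequences can be learned in time $\varphi(k)(dS^kAH/\epsilon)^c$.*
3. *Markov ExoMDPs can be learned in time $\varphi(k)(dS^kAH/(\epsilon\eta))^c$.*

**Corollary 2 (Faster than enumeration).** *For every fixed $k$, ExoMDPs can be learned with $\Lambda'\log(2d)$ episodes in time $\Lambda'd^{0.8k+O(1)}$, where $\Lambda'=\mathrm{poly}(S^k,A,H,1/\epsilon,\log(2/\delta))$. The degree of the polynomial and the $O(1)$ term do not depend on $k$.*

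The proofs are in Appendices B and C.

**Remark (Sample complexity).** Theorem 2 pays a factor $k^{O(k)}$ that Efroni et al. (2022a) do not, and its polynomial has higher degree. It improves on their result in runtime, in removing reachability, and in allowing arbitrary exogenous sequences.

## 5 Related Work

**Reinforcement learning with exogenous information.** Efroni et al. (2022a) is the closest work. From it we take the model and the principle of exploring only with certifiably endogenous factors. Their certificate compares all small factor sets under a cardinality penalty, whereas ours is a single moment test.

Efroni et al. (2022b) treat rich observations with near-deterministic endogenous dynamics. Mhammedi et al. (2024) allow stochastic dynamics, given a simulator with resets. Wan et al. (2024) and Maran et al. (2026) study models in which the exogenous part is designated in advance, so no feature selection is needed.

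**Computational complexity of RL.** Golowich et al. (2024) separate reward-free RL from regression in Block MDPs under an assumption on noisy parities. Rohatgi and Foster (2025) identify regression oracles that are necessary and sufficient for reward-free RL in Block MDPs. Those oracles must work for arbitrary input distributions. Our solver need only work on uniform inputs.

**Juntas and noisy parities.** Feldman et al. (2009) reduce learning juntas under the uniform distribution to LSPN. Beretta (2025) proves that learning junta distributions is equivalent to LSPN. In both works the irrelevant variables are uniform, and Theorem 1 removes this requirement for the task of finding relevant variables. Valiant (2015) gave a $d^{0.8k}$ algorithm for LSPN, and Karppa et al. (2018) obtained that exponent with logarithmically many examples.

**Techniques.** TwoChoice combines the method of conditional expectations with a swap symmetry like that of knockoffs (Barber and Candès, 2015; Candès et al., 2018). Good (1975) expressed cumulants as moments of weighted sums of independent copies, using roots of unity. Proposition 2 is a real-weighted analogue, proved with the partition calculus of Speed (1983). The random colors follow Alon et al. (1995), and the optimistic model follows R-max (Brafman and Tennenholtz, 2002).

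## 6 Conclusion

Up to an additive constant in the exponent of $d$, exploration and worst-case exogenous noise make feature selection no harder than learning a noisy parity from uniform examples. Three questions remain.

- *Dependence on $k$.* Can the factor $k^{O(k)}$ be replaced by $2^{O(k)}$? This would give a polynomial equivalence even for $k=\Theta(\log d)$.
- *The overhead.* Can the factor $d^3$ be removed?
- *Adaptive distractors.* Does the reduction extend to exogenous values that depend on what the agent did in earlier episodes?

## Appendix A: Proof of Theorem 1 (Correctness of Certify)

We analyze one trial, conditioned on all earlier ones. Fix its guess. Within an example, the shuffled parts $(Y(t),X_L(t))_{t\in\mathcal T}$ are i.i.d. with law $p$, whatever the shuffle. They are therefore independent of the shuffled background, which is exchangeable. Hence

$$(Z_0,Z_L)\ \text{ is independent of }\ Z_{[d]\setminus L}.\tag{5}$$

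Different examples are independent.

**Soundness.** Condition on a proposal $\hat J\not\subseteq L$ that passes the color check. The colors of $\hat J\setminus L$ are distinct and form a nonempty set that omits $0$. Proposition 2(1) gives $\mathbb E\prod_{i\in\hat J\setminus L}Z_i=0$ in every verification example. By (5), the product $Z_0\prod_{i\in\hat J}Z_i$ also has mean zero.

By Hoeffding's inequality, $\hat J$ is accepted with probability at most $2e^{-n'\beta^2/2}\le\delta/(2R_0)$. A union bound over trials shows that the output lies in $L$ with probability at least $1-\delta/2$.

**Completeness.** Suppose $\mathrm{Dep}(p)>\xi$. Then some $(y,x)\in\mathcal Y\times\mathcal X^L$ satisfies

$$|p(y,x)-p_Y(y)p_{X_L}(x)|\ge\frac{\xi}{|\mathcal Y||\mathcal X|^k}.$$

The left side is $|\mathrm{Cov}(B_0,\prod_{i\in L}B_i)|$ for $B_0=\mathbf 1\{Y=y\}$ and $B_i=\mathbf 1\{X_i=x_i\}$. By (2), some nonempty $J\subseteq L$ has

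$$|\kappa(B_{\{0\}\cup J})|\ge\frac{\xi}{2^k|\mathcal Y||\mathcal X|^k}.$$

Set $b_0=\rho_{|J|}\,\kappa(B_{\{0\}\cup J})$. Since $\rho_{|J|}\ge\rho_k$, we have $|b_0|\ge2\beta$.

Call the guess *good* if all of the following hold:

- $j=|J|$, $y^\circ=y$, and $x_L^\circ=x$;
- $\mathrm{col}$ maps $J$ bijectively onto $[j]$;
- $\mathrm{col}(i)=\bot$ for all $i\in L\setminus J$.

The guess is good with probability at least $1/\big(k|\mathcal Y|((k+1)|\mathcal X|)^k\big)$. Condition on a good guess.

By Proposition 2, the product of all the signs in $(Z_0,Z_J)$ has mean $b_0$, and every other nonempty product has mean zero. These means are the Fourier coefficients of the law of $(Z_0,Z_J)$, so its mass function is

$$2^{-(j+1)}\Big(1+b_0\,z_0\prod_{i\in J}z_i\Big).$$

Thus $Z_J$ is uniform, and $Z_0$ equals $\prod_{i\in J}Z_i$ times an independent sign of mean $b_0$. The signs in $L\setminus J$ are independent fair coins. Together with (5), this shows that $(Z_0,Z_J)$ is independent of all the other columns, on which we may now condition.

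After Step 3, the label noise has mean $b=\lambda b_0$. Since $2\beta\le|b_0|\le1$, the event $b\in[\beta,2\beta]$ has probability $\beta/(2|b_0|)\ge\beta/2$. Given this event, $b$ is uniform on $[\beta,2\beta]$. Proposition 1 then gives $\hat J=J$ with probability at least $2^{-k}/4$. In that case the verification statistic has mean $b_0$, so by Hoeffding's inequality $J$ is accepted with probability at least $1/2$.

Multiplying these four bounds, the trial returns a set with probability at least $q$. The output is therefore empty with probability at most $(1-q)^{R_0}\le\delta/2$.

**Resources.** The algorithm reads at most $R_0(k+1)^2(n+n')$ rows and takes time $O\big(R_0(m^3T+k^2d(n+n'))\big)$. Substituting the parameters gives the stated bounds. $\blacksquare$

## Appendix B: Proof of Theorem 2 (Correctness of ParityRL)

While $K\subseteq I_\star$, every policy in $\Psi$ is endogenous. Conditioned on the past, the endogenous trajectories under $\mu$ are then i.i.d. The rows (4) therefore satisfy the assumptions of Theorem 1 with $L=I_\star\setminus K$.

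A union bound over the first failure shows that the following all hold with probability at least $1-\delta$:

- $K\subseteq I_\star$ throughout;
- in every round that reaches Step 3, the rows (4) have $\mathrm{Dep}\le\xi$ for every $h$;
- all empirical laws and value estimates have their stated accuracy.

We work on this event.

**Lemma 1 (Optimality or escape).** *Suppose a round appends the policy $\pi$. Let $\mathrm{esc}(\pi)$ be the probability that $\pi$ visits a triple that is uncovered in this round. Then*

$$V^\star\le V(\pi)+H\,\mathrm{esc}(\pi)+\epsilon/4 .$$

**Proof.** Write $u_h=s_h[K]$ and $z_h=s_h[L]$, and let $P_h(r,u',z'\mid u,z,a)$ be the true endogenous kernel. Under $\mu$, let $p_h$ be the law of $(u_h,a_h,r_h,u_{h+1},z_h,z_{h+1})$. Write the law of $(z_h,z_{h+1})$ as $\nu_h(z)Q_h(z'\mid z)$, so that $\nu_hQ_h=\nu_{h+1}$. Conditional laws given null events are chosen arbitrarily. Define

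$$\tilde P_h(r,u',z'\mid u,z,a)=\hat P_h(r,u'\mid u,a)\,Q_h(z'\mid z),\qquad\tilde p_h=\hat p_h(u,a)\,\nu_h(z)\,\tilde P_h .$$

The dependence and the estimation error are each at most $\xi$, so $\|p_h-\tilde p_h\|_1\le2\xi$. The same bound holds for the marginals on $(u,a,z)$. The Markov property gives $p_h=p_h(u,a,z)P_h$, so the triangle inequality yields

$$\sum_{u,a,z}\hat p_h(u,a)\,\nu_h(z)\,\Delta_h(u,z,a)\le4\xi,\tag{6}$$

where $\Delta_h(u,z,a)=\|P_h(\cdot\mid u,z,a)-\tilde P_h(\cdot\mid u,z,a)\|_1$.

Run an arbitrary endogenous policy under $P$ and under $\tilde P$, stopping at the first uncovered triple. Under $\tilde P$, the next value of $z$ is drawn from $Q_h$ regardless of $(u,a)$. By induction on $h$, the probability of arriving at step $h$ with $z_h=z$ is then at most $\nu_h(z)$.

Couple the two runs step by step until they first disagree. By (6), the total variation distance between the stopped trajectories is at most

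$$\frac12\sum_{h=0}^H\ \sum_{(u,a):\,(h,u,a)\text{ covered}}\ \sum_z\nu_h(z)\,\Delta_h(u,z,a)\le\frac{2(H+1)\xi}{\theta}\le\frac{\epsilon}{8H}.$$

Let $G\in[0,H]$ be the reward collected before stopping, plus $H-h+1$ if the run stops at step $h$. For every endogenous policy, the expectations of $G$ under $P$ and $\tilde P$ differ by at most $\epsilon/8$.

Under $\tilde P$, the law of $(r,u')$ does not depend on $z$. Backward induction then shows that $\pi$ maximizes the expectation of $G$ under $\tilde P$, even among policies that read $z$. Under $P$, the variable $G$ is at least the return of the full episode. The two agree unless the run stops, and they never differ by more than $H$. For an optimal endogenous policy $\pi^\star$, we conclude that

$$V^\star\le\mathbb E_P^{\pi^\star}G\le\mathbb E_{\tilde P}^{\pi^\star}G+\frac\epsilon8\le\mathbb E_{\tilde P}^{\pi}G+\frac\epsilon8\le\mathbb E_P^{\pi}G+\frac\epsilon4\le V(\pi)+H\,\mathrm{esc}(\pi)+\frac\epsilon4 .\qquad\blacksquare$$

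**Counting rounds.** At most $k$ rounds enlarge $K$. Call a round *escaping* if it appends a policy $\pi$ with $\mathrm{esc}(\pi)>\epsilon/(4H)$. There are at most $D$ triples with $h\in[H]$, so this policy visits some uncovered triple with probability above $\epsilon/(4HD)$.

At the start of every round, $|\Psi|\le R$. In each later round with the same $K$, that triple therefore has probability at least $\epsilon/(4HDR)=2\theta$ under $\mu$. Since $\xi\le\theta$, it is covered in those rounds. So each value of $K$ has at most $D$ escaping rounds.

The set $K$ takes at most $k+1$ values, and $k+(k+1)D<R$. Hence some round appends a policy and is not escaping. By Lemma 1, this policy is $\epsilon/2$-optimal. The final selection loses at most a further $\epsilon/2$.

**Resources.** There are at most $R(H+1)$ calls to Certify, all with the same $\beta$. By Hoeffding's inequality, Step 3 needs $O(|\mathcal Y|^2\xi^{-2}\log(|\mathcal Y|/\delta'))$ episodes per round. The final selection needs $O(RH^2\epsilon^{-2}\log(R/\delta))$ episodes. Planning takes time $\mathrm{poly}(S^k,A,H)$. Since $R$, $|\mathcal Y|$, $|\mathcal X|^k$ and $1/\xi$ are polynomial in $(S^k,A,H,1/\epsilon)$, Theorem 1 gives the stated bounds. $\blacksquare$

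## Appendix C: Proofs of Theorem 3 and the Corollaries

### C.1 Proof of Theorem 3

Let the states be $(x,z)\in\{\pm1\}^d\times\{\pm1\}$ and the actions be $\pm1$. Initially $x$ is uniform and $z=-1$. The reward is $(1+z)/2$. Action $a$ resets $x$ to the all-ones vector and sets $z$ to $a\,\zeta\prod_{i\in J}x_i$, where $\zeta$ is an independent sign of mean $b$.

This is a Markov ExoMDP whose endogenous factors are $J$ and the last coordinate. It is $2^{-k}$-reachable. One parity example $(x,y)$ simulates one episode, since the second state is $(\mathbf 1,a_1y)$.

Let $\pi(x)$ denote the first action of a policy, which may be randomized. The policy's value is

$$\frac{1+b}2-b\cdot\mathbb P\Big(\pi(x)\ne\prod_{i\in J}x_i\Big).$$

A $\beta/8$-optimal policy therefore computes the parity with error at most $1/8$.

We finish by standard self-correction, as in Beretta (2025). Let $x$ be uniform, and let $x^{(i)}$ be $x$ with coordinate $i$ flipped. With probability at least $3/4$, both $\pi(x)$ and $\pi(x^{(i)})$ are correct. In that case their product is $-1$ exactly when $i\in J$. A majority vote over $O(\log(2d))$ draws for each $i$ recovers $J$, except with probability $1/6$. The total failure probability is at most $1/3$. $\blacksquare$

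### C.2 Proof of Corollary 1

Theorem 2 gives the upper bound on $\alpha_{\rm exo}(k)$ and the implication (1)⇒(2). The implication (2)⇒(3) is immediate. Theorem 3 gives (3)⇒(1), and applying it with sparsity $k-1$ gives the lower bound. $\blacksquare$

### C.3 Proof of Corollary 2

We use Corollary 2.4 of Karppa et al. (2018, arXiv version), with their slack parameter set to $0.01$ and the matrix multiplication exponent bounded by $2.38$. It gives absolute constants $c$ and $k_0$ with the following property:

> For every fixed $j\ge k_0$ and every bias $b<1$ that is at least inverse polynomial in $d$, a support of size $j$ can be recovered with probability $1-o(1)$ from $O_j(b^{-c}\log d)$ examples, in time $O_j(b^{-c}d^{0.8j})$.

We turn this into a solver that knows neither $j$ nor $b$. Assume $\beta\le1/2$, and let $n_0=O_k(\beta^{-c}\log d)$ bound the sample size for all $j\le k$ and $b\ge\beta$.

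Run the algorithm on one sample of size $n_0$, for every $j\in\{k_0,\dots,k\}$ and every $b$ in a grid on $[\beta,1)$ with spacing $1/(10n_0)$. Stop each run at its time bound. At the grid point nearest the true bias, the sample is within total variation distance $1/10$ of the law that the algorithm assumes. List all the outputs, together with all sets of size less than $k_0$. The list contains $J$ with probability at least $9/10-o(1)$.

The parity on $J$ has correlation at least $\beta$ with the label, and every other parity has correlation zero. A further $O(k\beta^{-2}\log(2d))$ examples therefore identify $J$ in the list with probability at least $9/10$.

If $\beta<d^{-k}$, or if $d$ is bounded by a function of $k$, we instead list all sets of size at most $k$. There are $O_k(1/\beta)$ of them.

In all cases $n=O_k(\beta^{-O(1)}\log(2d))$ and $T=O_k(\beta^{-O(1)}d^{0.8k+O(1)})$. Theorem 2 completes the proof. $\blacksquare$
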